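# A small-gain criterion for convergence of large scale reciprocal networks of 2-contractive multistable systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Small-gain tests for 2-contraction certify convergence of multistable networks, but they fail as soon as an equilibrium has two unstable directions. This paper treats networks in which every subsystem may be multistable and the coupling is reciprocal, i.e., has a symmetric Jacobian. The subsystems come from a finite family. Each is 2-contractive for constant inputs and has a connected manifold of equilibria with stabilizable and detectable linearizations. We give conditions on the isolated subsystems under which, on any compact operating set, one coupling threshold guarantees convergence to the set of equilibria for networks of every size. The static characteristics must derive from potentials, and the residues at singular equilibria and the areas of the hysteresis loops must share one sign. If a singular equilibrium exists and no loop has zero area, these conditions are also necessary. For Thomas' system such thresholds exist exactly when $b>1/2$. For $b\ge 5/6$ an explicit certificate covers diffusive couplings of any strength.

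## 1 Introduction

Deciding whether the solutions of a nonlinear system with several equilibria settle down is a basic problem of stability theory. One of the few tests that use only the Jacobian is 2-contraction. If the flow shrinks areas exponentially on a convex domain, bounded solutions converge to equilibria [5, 6, 7, 8]. Modular versions are available for series connections [4] and for feedback loops of two subsystems [2, 3]. Angeli, Martini, Innocenti and Tesi [1] reached networks of $N$ subsystems. They split the second additive compound equation into $N$ diagonal and $\binom N2$ off-diagonal blocks and impose a small-gain condition on them.

Every test for 2-contraction of a whole network meets the same obstacle. Two weakly coupled bistable subsystems have an equilibrium with two unstable directions, at which areas expand. Accordingly, in the case study of [1] only one of the three subsystems can be multistable in isolation. Arrays of switches, memories and populations of bistable cells are out of reach. Smallness of the coupling is not enough either: two subsystems near a fold can oscillate under an arbitrarily weak antisymmetric coupling (Remark 4).

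We therefore consider reciprocal couplings, which include symmetric matrices, diffusion and nonlinear resistive interconnections. Reciprocity is known to give convergence for scalar units [9], for circuits with suitable mixed potentials [10], and for subsystems with counterclockwise input-output dynamics [11, 12]. The last property restricts the response to all inputs, and it does not follow from 2-contraction. For linear systems it has been combined with small gain in [13]. For general units, MacKay and Sepulchre [14] continue nondegenerate equilibria up to a coupling strength independent of $N$. Hoppensteadt and Izhikevich [15] reduce weakly coupled networks locally, near bifurcations.

In this paper we ask which 2-contractive subsystems can be interconnected reciprocally, in any number, below a fixed gain. Under Assumptions 1 and 2, Theorem 1 answers in terms of the subsystems with *constant* inputs. If their static characteristics have potentials and certain residues and areas share one sign, there is a size-independent threshold on each compact operating set. If there is a singular equilibrium, and a potential is missing or two signs disagree, oscillations occur at arbitrarily small gain. The case of zero area is left open. The threshold of Theorem 1 comes from a compactness argument, while explicit values can be sought through Linear Matrix Inequalities (LMIs) of the size of one subsystem.

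Section 2 describes the subsystems and their indices, and Section 3 introduces the relevant gain. Section 4 states the small-gain condition and the main result, which is proved in Section 5. Section 6 treats Thomas' systems and Section 7 contains final remarks.

## Notation

- $|\cdot|$, $\|\cdot\|$: Euclidean norm and induced matrix norm;
- $A\le B$: the symmetric matrix $B-A$ is positive semidefinite;
- $A^{[2]}$, $A^\dagger$: second additive compound and pseudoinverse of $A$;
- $|v\wedge w|$: area of the parallelogram spanned by $v$ and $w$;
- $c$, $M$: positive constants, which may change from line to line.

## 2 Equilibria and connections of 2-contractive subsystems

A subsystem has the form
$$\dot x=f(x,u),\qquad y=h(x),\qquad x\in\mathcal X\subset\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\quad y\in\mathbb R^m, \tag{1}$$
with $\mathcal X,\mathcal U$ open and $f,h$ smooth. We write $J=\partial f/\partial x$, $B=\partial f/\partial u$, $C=\partial h/\partial x$ and
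$$\mathcal E=\{(x,u): f(x,u)=0\}.$$

**Assumption 1.** Every compact subset of $\mathcal X\times\mathcal U$ lies in a compact set $X\times U\subset\mathcal X\times\mathcal U$ with the following properties. The set $X$ is convex and forward invariant for each constant input $u\in U$. Along the corresponding solutions, $\dot\delta=J^{[2]}\delta$ is exponentially stable, uniformly on $X\times U$.

**Assumption 2.** The set $\mathcal E$ is connected. At each of its points, $(J,B)$ is stabilizable and $(C,J)$ is detectable.

Assumption 1 can be verified by the methods of [1, 2, 3]. By Assumption 2, $[J\ B]$ has full row rank on $\mathcal E$, so $\mathcal E$ is an $m$-dimensional manifold.

At an equilibrium $J^{[2]}$ is Hurwitz. Hence either $J$ has no eigenvalue on the imaginary axis, or it has a simple zero eigenvalue and all the others are stable. In the second case we call the equilibrium *singular*. Take $Jr=0$, $l^TJ=0$ and $l^Tr=1$. The residue of $C(sI-J)^{-1}B$ at $s=0$ is
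$$R=(Cr)(l^TB),$$
and both factors are nonzero by Assumption 2.

A *connection* is a nonconstant solution with constant input, defined on $\mathbb R$, whose range has compact closure in $\mathcal X$. The next lemma is a form of the surface argument of [6, 7].

**Lemma 1.** *Solutions with constant input in $X\times U$ satisfy*
$$\int_{t_1}^{t_2}|\dot x|^2dt\le M|x(t_2)-x(t_1)|. \tag{2}$$
*Every connection has finite length and joins two distinct equilibria.*

*Proof.* Let $\varphi_t$ be the flow. Close the arc $x([t_1,t_2])$ by a segment to obtain a curve $\Gamma\subset X$. The curve $\varphi_\tau(\Gamma)$ bounds the image of a cone over $\Gamma$, whose area tends to zero as $\tau\to\infty$. By Stokes' theorem, the integral of $f^Tdx$ over $\varphi_\tau(\Gamma)$ tends to zero.

Therefore $|\oint_\Gamma f^Tdx|$ is at most a constant times the area swept by $\varphi_t(\Gamma)$, $t\ge0$. The area element is
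$$|D\varphi_tf\wedge D\varphi_t\Gamma'|\le Me^{-ct}|f\wedge\Gamma'|.$$
It vanishes on the arc, so only the segment contributes, and (2) follows.

By (2) and Barbalat's lemma, the limit sets of a connection consist of equilibria. A bounded half-orbit converges if its limit set consists of equilibria with centre subspaces of dimension at most one [17]. By the centre manifold theorem, each end of the connection is then exponentially close, together with its derivative, to a constant solution or to a monotone solution on a curve. This gives finite length. The two limits differ by (2). ∎

**Definition 1.** A *potential* is a function $W:\mathcal E\to\mathbb R$ with $dW=u^Tdy$ on $\mathcal E$. The *indices* of a subsystem with a potential are

- the numbers $\operatorname{tr}R$ at its singular equilibria;
- the *areas* of its connections. A connection from $p$ to $q$ with input $u$ has area
$$\mathcal A=W(p,u)-W(q,u)-u^T\big(h(p)-h(q)\big). \tag{3}$$

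Thus $\mathcal A=\oint u^Tdy$ around the hysteresis loop that follows the connection and returns along $\mathcal E$. For $m=1$ a potential exists whenever $\mathcal E$ is not a closed curve.

**Remark 1.** If there is a potential, the form $\sum_j du_j\wedge dy_j$ vanishes on $\mathcal E$. At a singular equilibrium, $(r,0)$ is tangent to $\mathcal E$. The input components of the tangent vectors are exactly the $\delta u$ with $l^TB\,\delta u=0$, so all of these satisfy $\delta u^TCr=0$. Hence
$$Cr=\lambda B^Tl,\qquad \lambda\ne0,\qquad R=\lambda (B^Tl)(B^Tl)^T . \tag{4}$$
In particular $R$ is symmetric and semidefinite, and $\operatorname{tr}R$ has the sign of $\lambda$.

## 3 $L_2$ gains modulo work

A subsystem with hysteresis has no finite $L_2$ gain from $\dot u$ to $\dot y$, because arbitrarily slow inputs trigger jumps. The following notion lets the work $\int u^T\dot y\,dt$ pay for the jumps.

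**Definition 2.** Subsystem (1) has *work bounds* $(\alpha,\beta,\sigma)$ on a compact operating set $\mathcal K\subset\mathcal X\times\mathcal U$ if there are $c,M>0$ such that
$$\int_0^T\big(c|\dot x|^2+\alpha|\dot y|^2\big)dt\le\int_0^T\big(\beta|\dot u|^2+\sigma\dot u^T\dot y+u^T\dot y\big)dt+M \tag{5}$$
for all $T$ and all trajectories in $\mathcal K$ with $\mathcal C^1$ input. If $\alpha>0$, $\beta\ge0$ and $\sigma=0$, we say that it has finite *gain modulo work*, at most $\gamma=\sqrt{\beta/\alpha}$.

The case $\beta=\sigma=0$, $\alpha\ge0$ is a strict counterclockwise property in the spirit of [11].

**Remark 2.** Work bounds can be validated with storage functions of a classical type [10, 16]. Suppose that $C$ is constant and that, on $\mathcal K$,
$$u-\nabla\widehat W(y)=Lf(x,u)$$
for a $\mathcal C^1$ function $\widehat W$ and a matrix $L=L(x,u)$, with $(J,B,L)$ in a polytope. Differentiation of $\widehat W(y)+f^TPf$ shows that (5) holds if a symmetric, possibly indefinite, matrix $P$ satisfies
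$$\begin{bmatrix}PJ+J^TP-\frac12(L^TC+C^TL)+\alpha C^TC+cI& PB-\frac\sigma2C^T\\ B^TP-\frac\sigma2C&-\beta I\end{bmatrix}\le0 \tag{6}$$
at the vertices of the polytope.

## 4 The modular small gain condition

A *reciprocal network* consists of $N$ subsystems coupled by
$$\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad u=\nabla\Phi(y), \tag{7}$$
where $u,y$ are the stacked inputs and outputs and $\Phi$ is $\mathcal C^2$. We put $K(y)=\nabla^2\Phi(y)$ and call $\sup_y\|K(y)\|$ the *gain* of the network. An example is $u=Ky+\bar u$ with $K=K^T$. The bias $\bar u$ is arbitrary, and a small gain does not prevent an individual input from varying widely when $N$ is large.

**Proposition 1.** *Let subsystem $i$ have work bounds $(\alpha_i,\beta_i,\sigma_i)$ on $\mathcal K_i$. Put $D_\alpha=\operatorname{diag}(\alpha_iI)$, and define $D_\beta,D_\sigma$ likewise. Suppose that, for all $y$,*
$$KD_\beta K+\tfrac12(D_\sigma K+KD_\sigma)\le D_\alpha . \tag{8}$$
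*Then every solution of (7) with $(x_i(t),u_i(t))\in\mathcal K_i$ for all $i$ and all $t\ge0$ converges to the set of equilibria.*

*Proof.* Add the inequalities (5), and use $\dot u=K\dot y$ and $u^T\dot y=\frac d{dt}\Phi(y)$. This gives
$$c\int_0^T|\dot x|^2dt\le\Phi(y(T))-\Phi(y(0))+M .$$
The right-hand side is bounded, so $\dot x\to0$ by Barbalat's lemma. ∎

For identical subsystems and $\sigma=0$, condition (8) reads $\gamma\|K\|\le1$. The main result identifies when a finite $\gamma$ exists. It also shows that, apart from a borderline case, no method can give a size-independent threshold otherwise.

**Theorem 1.** *Consider a finite family of subsystems satisfying Assumptions 1 and 2, and the reciprocal networks built from any number of copies of its members.*

*(a) Suppose that every member has a potential, and that the indices of the family are all positive or all negative. Then, for any compact operating sets, there is $\kappa>0$, independent of $N$, with the following property. In every network of gain at most $\kappa$, every solution that remains in the operating sets converges to the set of equilibria. Moreover, every member has finite gain modulo work, after a change of sign of all outputs in the negative case.*

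*(b) Suppose that the family has a singular equilibrium. Suppose also that some member has no potential, or that two indices have opposite signs. Then there are compact operating sets in which, for every $\kappa>0$, some network of gain at most $\kappa$ has a nonconstant periodic solution.*

*Hence, if there is a singular equilibrium and no connection has zero area, the hypothesis of (a) is necessary and sufficient for the existence of size-independent thresholds.*

**Remark 3.** In (a), replace $\Phi$ by $\Phi+\bar u^Ty$. Sard's theorem, applied to $u-\nabla\Phi(y)$ on $\mathcal E_1\times\dots\times\mathcal E_N$, shows that the equilibria are isolated for almost every $\bar u$. For these biases, each solution in (a) converges to a single equilibrium.

The proof uses three lemmas. The first builds a storage function near $\mathcal E$.

**Lemma 2.** *Suppose that (1) has a potential and that $\operatorname{tr}R>0$ at all its singular equilibria. Then there are a smooth function $H(x,u)$ and $\delta_0>0$ such that, on $X\times U$,*
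$$H=W-u^Ty\ \text{ on }\mathcal E,\qquad |\nabla_xH|+|\nabla_uH+y|\le M|f|, \tag{9}$$
$$\nabla_xH^Tf\le-c|f|^2\quad\text{whenever }|f|\le\delta_0. \tag{10}$$

*Proof.* For $(x,u)$ near the compact set $\mathcal E\cap(X\times U)$, let $e=\pi(x,u)=(x_e,u_e)$ be the nearest point of $\mathcal E$. Then
$$(x,u)-e=[J\ B]^\dagger f+O(|f|^2),$$
with the matrices evaluated at $e$. Put $H_0=W(e)-u^Th(x_e)$. Since $W$ is a potential,
$$dH_0=(u_e-u)^T\,d\big(h(x_e)\big)-h(x_e)^Tdu .$$
Thus $H_0$ satisfies (9), and $\nabla_xH_0^Tf=f^T\Theta(e)f+O(|f|^3)$. The symmetric matrix $\Theta$ is given by
$$v^T\Theta v=-\delta u(v)^TC\,\delta x(v),$$
where $\delta u(v)$ is the input part of $[J\ B]^\dagger v$ and $\delta x(v)$ is the state part of $D\pi(e)(v,0)$.

We claim that for each $e$ there is a symmetric $P$ with
$$\Theta+PJ+J^TP<0. \tag{11}$$
If $J$ has no imaginary eigenvalue, some $P_0$ satisfies $P_0J+J^TP_0<0$, and a large multiple of it works.

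If $e$ is singular, then $\delta x(r)=r$ and $l^TB\,\delta u(r)=l^Tr=1$. By (4), $r^T\Theta r=-\lambda<0$. The map induced by $J$ on $\mathbb R^n/\mathbb Rr$ is Hurwitz, so there is $P_0$ such that $P_0J+J^TP_0$ is negative semidefinite with kernel $\mathbb Rr$. Again a large multiple works.

Condition (11) is convex in $P$ and open in $e$, so a partition of unity gives a smooth solution $P(e)$. The function $H=H_0+f^TP(e)f$ satisfies (9) and
$$\nabla_xH^Tf=f^T(\Theta+PJ+J^TP)f+O(|f|^3).$$
This gives (10). Finally, extend $H$ by a cutoff. The bound in (9) persists, because $|f|$ is bounded below away from $\mathcal E$. ∎

The second lemma passes from this local estimate to arbitrary trajectories.

**Lemma 3.** *If (1) has a potential and all its indices are positive, it has finite gain modulo work on $X\times U$.*

*Proof.* We call a solution with constant input *frozen*.

*Step 1.* There are $\delta\in(0,\delta_0/2)$ and $a_0>0$ with the following property. Along a frozen arc with $|f|\le2\delta$ at both ends and $|f|\ge\delta_0/2$ somewhere, $H$ decreases by at least $a_0$.

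Suppose not. Then there are frozen arcs $x_k$ on $[0,T_k]$ such that $|f|\to0$ at both ends, the sets $Z_k=\{t:|f|\ge\delta_0/2\}$ are nonempty, and the decreases of $H$ have nonpositive upper limit.

Along frozen solutions $|\frac d{dt}f|\le M|f|$. Hence the distance from $Z_k$ to $\{0,T_k\}$ tends to infinity. By the same bound and (2), $Z_k$ is covered by a bounded number of unit intervals. Along a subsequence we can therefore choose $t_k^1,\dots,t_k^j\in Z_k$, with $j\ge1$ fixed and mutual distances tending to infinity, so that all of $Z_k$ lies within a bounded distance of these times.

Along a further subsequence the inputs converge, and each $x_k(t_k^i+\cdot)$ converges locally uniformly to a connection. By (3) and (9), the total decrease of $H$ along this connection is its area $\mathcal A_i>0$.

Choose $\tau$ so large that the windows $[t_k^i-\tau,t_k^i+\tau]$ cover $Z_k$, and that $H$ decreases by more than $\mathcal A_i/2$ on $[-\tau,\tau]$ along the $i$-th connection. Outside the windows $H$ is nonincreasing, by (10). For large $k$ the decrease along $x_k$ thus exceeds $\frac12\sum_i\mathcal A_i$, a contradiction.

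*Step 2.* Along an arbitrary trajectory put
$$D=-\dot H-y^T\dot u=u^T\dot y-\tfrac d{dt}(H+u^Ty).$$
By (9) and (10),
$$D\ge-M(|\dot x|^2+|\dot u|^2)\ \text{ always},\qquad D\ge c|\dot x|^2-M|\dot u|^2\ \text{ if }|f|\le\delta_0. \tag{12}$$

By (2), there is $T_0$ such that every frozen solution reaches $|f|<\delta/2$ within time $T_0$. Consider an interval of length at most $T_0$ on which $\int|\dot u|^2\le\varepsilon_0$, so that $\int|\dot u|\le\sqrt{T_0\varepsilon_0}$. Compare the trajectory with the frozen solution that has the same initial state and input. By Gronwall's inequality, we can fix $\varepsilon_0>0$ so that

- the values of $f$ along the two differ by less than $\delta/2$;
- $\int D$ differs from the frozen decrease of $H$ by less than $a_0/2$.

In particular, an interval of length $T_0$ on which $|f|\ge\delta$ has $\int|\dot u|^2>\varepsilon_0$. Hence any interval $I$ on which $|f|\ge\delta$ has length
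$$|I|\le T_0\Big(1+\varepsilon_0^{-1}\int_I|\dot u|^2\Big). \tag{13}$$

*Step 3.* Consider the finitely many components $I$ of $\{t\in[0,T]:|f|>\delta\}$ on which $|f|$ reaches $\delta_0$. Outside them the second inequality in (12) holds. Since $|\dot x|$ is bounded, (12) and (13) give
$$\int_I(D-c|\dot x|^2)\ge-M-M\int_I|\dot u|^2. \tag{14}$$
There are three cases.

- If $I$ contains $0$ or $T$, we use (14) as it stands. This happens at most twice.
- If $\int_I|\dot u|^2>\varepsilon_0$, the constant in (14) is absorbed into the last term.
- Otherwise $|I|<T_0$, and Step 1 applies to the frozen comparison solution. Then $\int_ID\ge a_0/2\ge c\int_I|\dot x|^2$, for a small $c$ independent of the trajectory.

Summation gives
$$c\int_0^T|\dot x|^2\le\int_0^TD+M\int_0^T|\dot u|^2+M .$$
Since $H+u^Ty$ is bounded and $|\dot y|\le M|\dot x|$, this implies (5) with $\alpha>0$ and $\sigma=0$. ∎

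The third lemma serves the converse. It realizes a loop by a periodic trajectory with a slow input.

**Lemma 4.** *Let $e(s)$, $s\in[0,1]$, be a smooth path in $\mathcal E$. Assume that it is closed, or that it leads from the end $(q,\bar u)$ of a connection back to its start $(p,\bar u)$. Put $w=-\int_e y^Tdu$. Then, for a sequence $T\to\infty$, there are smooth $T$-periodic trajectories of (1) in a fixed compact set such that $\oint u^Tdy\to w$ and, uniformly in time,*
$$|\dot u|=O(1/T),\qquad |\ddot u|+|\dot u||\dot y|=o(1/T). \tag{15}$$

*Proof.* We treat a connection $x_*$. For a closed path only the slow phase below is needed. Reparametrize $e$ to be constant near its ends.

Since $x_*$ has finite length, there is a sequence $\tau\to\infty$ with $|\dot x_*(\tau)|+|\dot x_*(-\tau)|=o(1/\tau)$. The points $(x_*(\pm\tau),\bar u)$ are within $o(1/\tau)$ of $\mathcal E$. Move the ends of $e$ to their projections on $\mathcal E$. This gives paths $e_\tau=(\xi_\tau,\upsilon_\tau)$ in $\mathcal E$, constant near their ends, that converge smoothly to $e$.

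We build a reference $(\hat x,\hat u)$ of period $T=3\tau$. In a slow phase of duration $\tau$, it equals
$$e_\tau(s)+\tau^{-1}[J\ B]^\dagger\xi_\tau'(s),\qquad s=t/\tau .$$
The second term cancels the first-order part of the defect $\dot{\hat x}-f(\hat x,\hat u)$. The defect and its derivatives are therefore $O(\tau^{-2})$.

In a jump phase of duration $2\tau$, the reference follows $(x_*,\bar u)$ on $[-\tau,\tau]$. On the first and last unit intervals, a fixed cutoff joins it to the ends of $e_\tau$. On these intervals all derivatives of $x_*$ are $o(1/\tau)$. Hence, throughout this phase, the defect, $\dot{\hat u}$ and their derivatives are $o(1/\tau)$.

By stabilizability, the Riccati equation gives a stabilizing gain and a quadratic Lyapunov function that depend smoothly on the point of $\mathcal E$. Let $F(t)$ be the gain at $e(s)$ in the slow phase. In the jump phase use the gain at $p$ and then the gain at $q$, with a smooth switch in the middle.

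For the linearization of
$$\dot x=f\big(x,\hat u+F(t)(x-\hat x)\big)$$
along $\hat x$, the Lyapunov function decays at a fixed rate outside one window of bounded length per period. The linearization is thus exponentially stable, uniformly for large $T$. The contraction principle gives a $T$-periodic solution with $x-\hat x=o(1/T)$. The differential equation gives the same bound for the first two derivatives of $x-\hat x$, and hence of $u-\hat u$.

In the slow phase $\dot u$ and $\dot y$ are $O(1/T)$. In the jump phase $\dot u=o(1/T)$ and $\dot y=O(1)$. In both, $\ddot u=o(1/T)$. This proves (15). Finally, $\oint u^Tdy=-\oint y^T\dot u\,dt$, to which the slow phase contributes $w+o(1)$ and the jump phase $o(1)$. ∎

## 5 Proof of the main result

Replace every $h$ by $-h$, and $\Phi(y)$ by $-\Phi(-y)$. The network equations and the gain do not change, while all residues and areas change sign. We use this freedom in both parts.

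**Part (a).** We may assume that the indices are positive. By Lemma 3, the finitely many members have common work bounds $(\alpha,\beta,0)$ with $\alpha,\beta>0$. Proposition 1 applies with $\kappa=\sqrt{\alpha/\beta}$.

**Part (b).** Let $(x^*,u^*)$ be a singular equilibrium with output $y^*$. Choose a unit vector $d$ with $d^TRd\ne0$, and restrict the port to
$$u=u^*+dv,\qquad z=d^T(y-y^*).$$
The scalar transfer function from $v$ to $z$ is $g(s)=r_0/s+O(1)$, with $r_0=d^TRd$. If the subsystem has a potential, $r_0$ has the sign of $\operatorname{tr}R$, by (4).

*Two residues of opposite signs.* Take two such ports, with residues $r_1>0>r_2$, and the reciprocal coupling
$$v_1=k(z_2+\mu z_1/r_1),\qquad v_2=k(z_1+\mu z_2/r_2).$$
For small $k>0$, the two eigenvalues near zero are $k\big(\mu\pm i\sqrt{|r_1r_2|}+O(k)\big)$, where the bracket is smooth in $(k,\mu)$. All other eigenvalues are stable. The pair crosses the imaginary axis transversally at some $\mu=O(k)$. Hopf's theorem gives small periodic solutions in networks of gain $O(k)$.

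*The remaining cases.* Fix one port and normalize signs so that $r_0>0$. We first find a path as in Lemma 4 with $w<0$.

If a member has no potential, then $\oint u^Tdy\ne0$ on some closed path in its equilibrium manifold, and we choose the orientation. Otherwise all the numbers $\operatorname{tr}R$ are positive and some connection has negative area. Join its ends within $\mathcal E$. Since $d(W-u^Ty)=-y^Tdu$, we get $w=\mathcal A<0$.

Let $(u_0,y_0)$ be the $T$-periodic signals of Lemma 4, and let $w_T\to w$ be their work per period. This subsystem releases work. We let it drive many subsystems near $(x^*,u^*)$, whose collective phase generates its input. All signals are regarded as functions of $\theta=\omega t$, where $\omega=2\pi/T$, and primes denote $d/d\theta$.

*Step 1: the driven subsystems.* Fix a large $T$. Write $1/g(i\omega)=g_1+ig_2$, so that $g_1=O(\omega^2)$ and $g_2=\omega/r_0+O(\omega^2)$. A small negative feedback from $z$ to $v$ makes $x^*$ exponentially stable. Add a small sinusoidal forcing. The implicit function theorem gives $T$-periodic trajectories, smooth in an amplitude $a$, with
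$$z=a\cos\theta+O(a^2),\qquad v=a(g_1\cos\theta-g_2\sin\theta)+O(a^2)$$
in $\mathcal C^3$. Each absorbs the work $\oint v\,dz=\pi g_2a^2+O(a^3)$.

Take two groups of $\nu$ copies, the second delayed by a quarter period. For large $\nu$, choose $a=a_\nu\to0$ so that the groups together absorb exactly $-w_T$. Then $\rho^2:=\nu a^2$ tends to $|w_T|/(2\pi g_2)$, which lies between two fixed positive multiples of $T$. Put
$$Z(\theta)=\sqrt\nu\,\big(z(\theta),z(\theta-\tfrac\pi2)\big),\qquad V(\theta)=\sqrt\nu\,\big(v(\theta),v(\theta-\tfrac\pi2)\big).$$
We take $\nu$, depending on $T$, so large that $Z/\rho$ is $\mathcal C^3$-close to $(\cos\theta,\sin\theta)$ and that $V=O(\rho/T)=O(1/\rho)$ in $\mathcal C^2$.

*Step 2: the coupling.* The total work is zero, so
$$\psi'=u_0'^{\,T}y_0+V'^{\,T}Z,\qquad\psi(0)=0,$$
defines a periodic function. By (15), $u_0'$, $\psi$ and $\psi'$ are $O(1)$, while $u_0''$ and $\psi''$ are $o(T)$.

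Let $\vartheta:\mathbb R^2\setminus\{0\}\to\mathbb R/2\pi\mathbb Z$ be homogeneous of degree zero, with $\vartheta(Z(\theta))=\theta$. On the annulus $\rho/2\le|\zeta|\le2\rho$, its first and second derivatives are $O(1/\rho)$ and $O(1/\rho^2)$.

Fix a smooth cutoff $\chi$, supported in $1/2\le|\zeta|\le2$ and equal to one on $3/4\le|\zeta|\le5/4$. Fix also a smooth, compactly supported map $G$ that is the identity near the origin. For large $\ell$, define
$$\Psi(\eta,\zeta)=\chi(\zeta/\rho)\Big[\ell\,u_0(\vartheta)^TG(\eta/\ell)+V(\vartheta)^T\zeta-\psi(\vartheta)\Big],\qquad\vartheta=\vartheta(\zeta).$$
At $(\eta,\zeta)=(y_0(\theta),Z(\theta))$, the derivative of the bracket with respect to $\vartheta$ vanishes, by the choice of $\psi$. Hence
$$\nabla\Psi\big(y_0(\theta),Z(\theta)\big)=\big(u_0(\theta),V(\theta)\big). \tag{16}$$
The bounds above give, everywhere,
$$\|\Psi_{\eta\eta}\|=O(1/\ell),\qquad\|\Psi_{\eta\zeta}\|=O(1/\rho),\qquad\|\Psi_{\zeta\zeta}\|=\ell\,o(T)/\rho^2=\ell\,o(1).$$
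Choosing first $\ell$ and then $T$ large, we obtain $\|\nabla^2\Psi\|\le\kappa$.

*Step 3: the network.* For the $2\nu+1$ subsystems, set
$$\Phi(y)=\Psi(y_0,\zeta)+\sum_{i\ge1}u^{*T}y_i,\qquad\zeta_j=\nu^{-1/2}\sum_{i\in\text{group }j}d^T(y_i-y^*),\quad j=1,2.$$
The linear part of $y\mapsto(y_0,\zeta)$ has orthonormal rows, so the gain is at most $\kappa$. By (16), along the chosen trajectories subsystem $0$ receives $u_0$, and each member of group $j$ receives $u^*+dV_j/\sqrt\nu$. These are exactly the required inputs. We have obtained a nonconstant periodic solution, in operating sets that do not depend on $\kappa$. ∎

**Remark 4.** Reciprocity cannot be dropped from (a). Take two copies of one port at a singular equilibrium, with $v_1=k(z_2+\mu z_1)$ and $v_2=k(-z_1+\mu z_2)$. The Hopf argument above gives periodic solutions for arbitrarily small $k$.

**Remark 5.** The residues do not determine the signs of the areas. Consider $\ddot q+\varepsilon\dot q+V'(q)=u$ and $y=h(q)$, with $\varepsilon>0$, $h'>0$ and $V'(q)-q$ bounded. Both assumptions hold, and all residues $h'/\varepsilon$ are positive. Let $V$ have consecutive nondegenerate maxima $q_1<q_2$, with $V(q_1)>V(q_2)$ and only one critical point between them. Shooting in $\varepsilon$ gives a connection from $q_1$ to $q_2$ for $u=0$. Its area $-\int_{q_1}^{q_2}V'h'\,dq$ is negative if $h'$ is concentrated where $V'>0$.

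## 6 Case study: interconnected Thomas' systems

We use the subsystem and the port of [1]:
$$\dot x_1=-bx_1+\sin x_2+u,\qquad\dot x_2=-bx_2+\sin x_3,\qquad\dot x_3=-bx_3+\sin x_1,\qquad y=x_1, \tag{17}$$
with $b>0$. In [1], three such systems form a directed ring, and two of them have damping $2$. Here the coupling is reciprocal, $N$ is arbitrary, and all copies have the same $b$. For $1/2<b<1$, every copy is bistable at $u=0$.

Under the coupling $u=Ky$, each eigenvalue $k>b-b^{-2}$ of $K$ produces a positive eigenvalue of the Jacobian at the origin. Two such eigenvalues exclude 2-contraction of the network.

**Theorem 2.** *Consider reciprocal networks of any number of copies of (17).*

*(a) A size-independent threshold as in Theorem 1(a) exists on every compact operating set if and only if $b>1/2$.*

*(b) Every bounded solution converges to the set of equilibria if $K(y)\le k_0bI$ for all $y$, where $k_0=1/10$ for $b\ge5/6$, $k_0=1/3$ for $b\ge7/8$, and $k_0=7/10$ for $b\ge19/20$.*

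The bound in (b) is one-sided. It covers every diffusive coupling ($K\le0$), on any undirected graph and of any strength.

*Proof.* (a) Write $c_i=\cos x_i$. The set $\mathcal E$ is the curve parametrized by $y\in\mathbb R$ through
$$x_3=\xi_3(y)=\frac{\sin y}{b},\qquad x_2=\xi_2(y)=\frac{\sin\xi_3}{b},\qquad u=\upsilon(y)=by-\sin\xi_2 .$$
It has the potential $\int\upsilon\,dy$, and $\upsilon'=b-c_1c_2c_3/b^2$. The transfer function is
$$\frac{(s+b)^2}{(s+b)^3-c_1c_2c_3}.$$
The linearization is minimal if $c_1c_2c_3\neq0$ and Hurwitz otherwise, so Assumption 2 holds.

Let $b>1/2$. Each row of $J^{[2]}$ has diagonal entry $-2b$ and at most one other nonzero entry, of modulus at most one. Large boxes are invariant, so Assumption 1 holds. At singular equilibria $c_1c_2c_3=b^3$ and $R=1/3$.

Equilibria with $\upsilon'>0$ are exponentially stable, so a connection starts where $\upsilon'\le0$. For $b>1$ there is no such point. For $b\le1$, the Appendix shows that $\upsilon'\le0$ exactly on $[-\bar y,\bar y]+2\pi\mathbb Z$, with $\bar y<\pi-1/b$. These intervals are more than $2/b$ apart.

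The outputs $y_p\ne y_q$ at the ends of a connection differ by at most $2/b$, because $|by-u|\le1$ on $\mathcal E$. If $y_q>y_p$, then $\upsilon$ first decreases and then increases between them, so $\upsilon<u$ there. If $y_q<y_p$, then $\upsilon>u$ between them. In both cases
$$\mathcal A=\int_{y_p}^{y_q}(u-\upsilon(y))\,dy>0,$$
and Theorem 1(a) applies.

Let $b\le1/2$. Some equilibrium with $y\in(\pi/2,\pi]$ has $c_1c_2c_3=-8b^3$. Under self-feedback of slope $k$, its characteristic polynomial is $(s+b)^2(s+b-k)+8b^3$. At $k=0$ the roots are $-3b$ and $\pm i\sqrt3\,b$, with $ds/dk=1/3$. Hopf's theorem gives periodic solutions for arbitrarily small $|k|$.

(b) We apply Remark 2. Put $v_1=\dot x_1$, $v_2=\dot x_2/b$ and $v_3=\dot x_3/b^2$. For $i=2,3$, let $s_i$ be the mean of the cosine between $x_i$ and $\xi_i(y)$. Then
$$u-\upsilon(y)=v_1+s_2v_2+s_2s_3v_3 .$$
The function $S=\int_0^y\upsilon+(2v_1^2+v_2^2+v_3^2)/(2b)$ satisfies $\dot S=u\dot y+\frac2b\dot u\dot y-Q$, where
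$$Q=3v_1^2-A_2v_1v_2-A_3v_1v_3+v_2^2-c_3v_2v_3+v_3^2,$$
with $A_2=2c_2-s_2$ and $A_3=c_1/b^3-s_2s_3$. The form $Q-\alpha v_1^2$ is positive definite if and only if
$$\Lambda:=\frac{A_2^2+A_3^2+c_3A_2A_3}{4-c_3^2}<3-\alpha .$$

Let $0<m_0<\cos(1/b)$ and $g_0\ge b^{-3}$. Along every solution $\limsup|x_2|$ and $\limsup|x_3|$ are at most $1/b$. Hence eventually $c_2,c_3,s_2,s_3\in[m_0,1]$, and
$$(A_2,A_3,c_3)\in[2m_0-1,\,2-m_0]\times[-g_0-1,\,g_0-m_0^2]\times[m_0,1].$$
Since $Q$ is affine in these three parameters, it suffices to check the eight vertices. In each row below, the largest value of $\Lambda$ occurs at $(2m_0-1,-g_0-1,1)$.

| range of $b$ | $m_0$ | $g_0$ | $\max\Lambda$ | $\alpha$ |
|---|---|---|---|---|
| $b\ge5/6$ | 0.36 | 1.73 | $<2.77$ | $1/5$ |
| $b\ge7/8$ | 0.40 | 1.50 | $<2.27$ | $2/3$ |
| $b\ge19/20$ | 0.49 | 1.17 | $<1.59$ | $7/5$ |

Thus, after a finite time, a bounded solution stays in a compact set on which the subsystems have work bounds $(\alpha,0,2/b)$. Condition (8) becomes $K\le\frac12\alpha bI$. ∎

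To assess conservatism, apply self-feedback of slope $k$ at the equilibrium $(\pi,0,0)$. The characteristic polynomial is $(s+b)^2(s+b-k)+1$, with Hurwitz determinant $2b(2b-k)^2-1$. For $1/2<b\le1$, a Hopf bifurcation occurs at $k=2b-1/\sqrt{2b}$. At $b=0.95$ the largest valid bound on $K$ therefore lies between $0.665$ and $1.18$.

## 7 Conclusion and final remarks

A network of many multistable subsystems is typically not 2-contractive. Under reciprocal coupling, 2-contraction of its parts can nevertheless give convergence below a gain that does not depend on their number. Under Assumptions 1 and 2, in the presence of a singular equilibrium and apart from loops of zero area, Theorem 1 determines exactly when this happens. The criterion needs one certificate per type of subsystem and none for the $\binom N2$ pairs.

The general threshold is not explicit and depends on the operating set, and the LMI (6) is only sufficient. The oscillating networks built from a negative area or a missing potential use a nonlinear coupling. Whether a linear symmetric coupling can always replace it remains open. Nonreciprocal networks, such as the ring in [1], are not covered, so the two criteria are complementary.

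## Appendix: the equilibrium curve of Thomas' system

**Proposition 2.** *Let $1/2<b\le1$. There is $\bar y\in[0,\pi-1/b)$ such that $\upsilon'\le0$ exactly on $[-\bar y,\bar y]+2\pi\mathbb Z$, with strict inequality in the interior.*

*Proof.* On $\mathcal E$ we have $|x_2|,|x_3|\le1/b<2$. The inequality $\upsilon'\le0$ means $c_1c_2c_3\ge b^3$, and $b^3>1/8$.

Suppose that $c_3<0$. Then $|x_3|>\pi/2$, so $|\sin y|>\pi/4$ and $|c_1|<0.62$. Also $|x_2|\ge|x_3\sin x_3|\ge\pi/2$. Hence $|c_2|,|c_3|\le|\cos2|<0.42$, and $|c_1c_2c_3|<1/8$.

Suppose that $c_2<0<c_3$, and put $t=2(1-|\sin x_3|)$. Then $c_3\le\sqrt t$ and $|c_2|\le|x_2|-\pi/2\le0.43-t$. Hence $|c_2c_3|\le(0.43-t)\sqrt t<0.11$.

So $\upsilon'\le0$ forces all three cosines to be positive. Modulo $2\pi$, they are all positive on a symmetric subinterval of $(-\pi/2,\pi/2)$. On it their product decreases strictly with $|y|$, from one to zero. This gives the stated form of the set, with $\bar y<\pi/2$, and finishes the proof for $b\ge2/\pi$.

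Let $b<2/\pi$ and suppose that $\bar y\ge\pi-2$. At $y=\bar y$ we would have $c_1<0.42$ and $x_3\ge\frac\pi2\sin2>1.42$, so that $c_3<0.16$. This contradicts $c_1c_2c_3>1/8$. Hence $\bar y<\pi-2<\pi-1/b$. ∎
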